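# When Is Optimal Value Inference Easier than Policy Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when logged trajectories reveal the optimal average reward of a Markov decision process before they reveal a good policy. With $S$ states, a fixed number $A$ of actions, balanced coverage and mixing time $\tau\le S$, this happens if and only if $\tau=o(\log\log S)$. Below the threshold, $n=o(S)$ transitions give uniformly valid confidence intervals of vanishing length, although no learner can guarantee a nonvanishing gain over random actions. Above it, consistent inference is possible exactly when $n\gg S\tau\min\{\tau,\log S\}$, and the same data then yield a near-optimal policy. We also find the sharp exponent for long horizons. With $n\approx S^{1-1/L}\le S/\log S$ transitions, the minimax interval length is $L^{-(2+o(1))/(\tau\log A)}$. The main tool is a zero-free region for the soft Bellman recursion: its solution is analytic in a sector of complex inverse temperatures whose angle does not depend on $S$.

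**Keywords:** Reinforcement learning, optimal value inference, minimax rate, soft Bellman equation, zero-free region.

## 1 Introduction

Before paying to optimize a decision system, its operator would like to know how much there is to gain. Lu et al. (2026) formulate this as inference on the optimal average reward $J^*$ from trajectories of a possibly time-varying behavior policy. They argue that this task should be kept apart from learning a near-optimal policy, and they prove a central limit theorem for a fixed finite model. In a fixed model, however, the data that support their interval also identify an optimal policy with probability tending to one. It remains open whether the two tasks have different statistical costs, particularly at the long horizons that motivate their work. We answer this question by letting the state space and the mixing time grow.

For a single decision, one can replace the maximum over actions by a polynomial and estimate that polynomial without bias. The variance grows exponentially in the degree, so the degree determines the attainable accuracy. A Markov decision process (MDP) nests many maxima, and approximating them one at a time multiplies the degrees. For $h$ stages and accuracy $\epsilon$ this gives degree about $(h/\epsilon)^h$, which is too large to reach either the threshold or the exponent.

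We follow Lu et al. in smoothing the maximum inside the recursion, but we treat the inverse temperature $\beta$ as a complex variable. The Taylor coefficients of the soft value at $\beta=0$ are polynomials in the unknown model, and they can be estimated even when almost every state is unvisited. We show that the soft value has no singularity in a sector of half-angle nearly $\pi/(\tau\log A)$. A conformal map then carries the expansion from $\beta=0$ to a large $\beta$, where the soft value approximates $J^*$. No policy is estimated. The paper makes three contributions.

**The separation threshold.** Value inference can be consistent while policy learning fails if and only if $\tau=o(\log\log S)$. Above the threshold we find the sample size needed for consistency, with no logarithmic gap.

**A sharp minimax exponent.** Our upper and lower bounds on interval length have the same leading exponent, $2/(\tau\log A)$. The intervals are valid in finite samples, without an action gap or a margin condition.

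**A zero-free sector.** The analyticity theorem holds uniformly over MDPs with a given mixing time. The constant $\pi$ in its angle produces the constant $2$ in the statistical exponent.

### 1.1 Related Work

**Nonregular value inference.** Ties between actions make the optimal value nonregular (Robins, 2004; Luedtke and van der Laan, 2016). Shi et al. (2022) address this by sequential sample splitting, and Whitehouse et al. (2025) and Lu et al. (2026) by smoothing. These methods require consistent estimates of the action values.

**Estimating a value before learning a policy.** The closest results are those of Kong et al. (2020) and Lee et al. (2023). They estimate the optimal value of a linear contextual bandit from a sample sublinear in the dimension, the latter by a polynomial approximation of the maximum. Both treat one-step problems. Polynomial approximation and moment matching for nonsmooth functionals go back to Lepski et al. (1999) and Cai and Low (2011).

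**Planning and policy learning.** With a simulator, the optimal value can be estimated at a cost independent of $S$ (Kearns et al., 2002; Beck et al., 2023). Belomestny (2026) determines how such costs depend on the horizon in Lipschitz models. These algorithms revisit states of their choice, which logged data do not allow. Average-reward policy learning with a simulator is understood up to logarithmic factors (Jin and Sidford, 2021; Zurek and Chen, 2024). Our plug-in analysis adapts the variance argument of Azar et al. (2013) and the leave-one-out argument of Agarwal et al. (2020).

**Analytic methods.** Approximation through a zero-free region is the interpolation method of Barvinok (2016). Our least favorable priors sit on squares, as does the dual polynomial for OR (Špalek, 2008). The testing problem in our lower bound is a variant of noisy population recovery (Polyanskiy et al., 2017).

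**Paper organization.** Section 2 gives the model. Section 3 states the zero-free region, and Section 4 constructs the intervals. Section 5 gives the lower bounds and the main result, Theorem 9. Section 6 discusses limitations. The appendix contains the remaining proofs.

## 2 Problem Setup

Let $\mathcal S$ and $\mathcal A$ have sizes $S\ge2$ and $A\ge2$. A pair $x=(s,a)$ generates a reward in $[0,1]$ with mean $r(x)$ and a next state with law $P(\cdot\mid x)$. Write $X_t=(s_t,a_t)$ for the pair at time $t$. Let $Pf(x)=\sum_{s'}P(s'\mid x)f(s')$ and $\operatorname{sp}(f)=\max f-\min f$.

We observe $N$ independent, identically distributed trajectories with $H$ transitions each, and set $n=NH$. The initial law and the Markov behavior policy are unknown, and the policy may change with time. Let $\bar\mu$ and $\bar\nu$ be the laws of $X_t$ and $s_{t+1}$ averaged over $0\le t<H$, and let $\bar\mu(s)=\sum_a\bar\mu(s,a)$.

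**Assumption 1 (Mixing).** For all $x,x'$, $\|P(\cdot\mid x)-P(\cdot\mid x')\|_{\rm TV}\le\gamma:=1-1/\tau$.

**Assumption 2 (Overlap).** For all $s,a$, $\bar\mu(s,a)\ge\max\{\bar\mu(s),\bar\nu(s)\}/\kappa$.

**Assumption 3 (Balance).** For all $s$, $1/(\kappa S)\le\bar\mu(s)\le\kappa/S$.

Assumption 1 bounds the Dobrushin coefficient, and we call $\tau\ge1$ the mixing time. Under it, every stationary policy $\pi$ has an average reward $J^\pi$ that does not depend on the initial state. The target is $J^*=\max_\pi J^\pi$. For stationary data, Assumption 2 says that each action has probability at least $1/\kappa$.

Fix $A$, $\kappa\ge12A$ and $\alpha\in(0,1/4]$. Define
$$
\begin{aligned}
\mathfrak R_{\rm val}&=\inf\{\epsilon:\text{ some }\hat J\text{ has }\inf\mathbb P(|\hat J-J^*|\le\epsilon)\ge1-\alpha\},\\
\mathfrak R_{\rm pol}&=\inf\{\epsilon:\text{ some }\hat\pi\text{ has }\inf\mathbb P(J^*-J^{\hat\pi}\le\epsilon)\ge1-\alpha\}.
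\end{aligned}
$$
The inner infima range over all MDPs, initial laws and behavior policies satisfying Assumptions 1–3. Thus $\mathfrak R_{\rm val}$ is the minimax half-length of a uniformly valid interval. Throughout,
$$
\theta=\frac1{\tau\log A},\qquad L=\frac{\log S}{\log(2+S/n)},\qquad \tau_S=\min\{\tau,\log S\}.
$$
The positive constants $c,C,\tau_0,S_0$ may change between occurrences. They depend only on $A,\kappa,\alpha$ and a slack parameter $\eta\in(0,1)$.

## 3 Soft Bellman Equation at Complex Temperature

For real $\beta$, set $W_0=0$ and
$$
W_{t+1}(s;\beta)=\log\Big[\frac1A\sum_a\exp\{\beta r(s,a)+PW_t(s,a;\beta)\}\Big].\tag{1}
$$
After division by $\beta$, this is value iteration with the mellowmax operator of Asadi and Littman (2017). For complex $\beta$, the terms of the sum could cancel. The next theorem excludes this in a sector.

**Theorem 1 (Zero-free sector).** *Suppose Assumption 1 holds with $\tau\ge\tau_0$. Let $\beta_0=(\eta/4)\log A$ and*
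$$
\Omega=\{\beta\in\mathbb C:|\arg(\beta+\beta_0)|<(1-\eta)\pi\theta\}.
$$
*Every $W_t(s;\cdot)$ extends holomorphically to $\Omega$, where $|W_t(s;\beta)|\le Ct(1+|\beta|)$.*

Let $q=2(1-\eta)\theta$. The map
$$
b(z)=\beta_0\Big[\Big(\frac{1+z}{1-z}\Big)^q-1\Big]
$$
sends the unit disc onto $\Omega$ and fixes $0$. For $\epsilon\in(0,1]$, set
$$
h=\lceil\tau/\epsilon\rceil,\quad \beta_*=\frac{\log A}{\epsilon},\quad \Xi=(1+\beta_*/\beta_0)^{1/q},\quad z_*=\frac{\Xi-1}{\Xi+1},\quad D=\lceil8\Xi\log\Xi\rceil.\tag{2}
$$
Then $b(z_*)=\beta_*$. Let $\Theta(P,r)$ be the value at $z_*$ of the degree-$D$ Taylor polynomial at zero of
$$
G(z)=\frac1{\beta_*h}\sum_s\bar\nu(s)W_h(s;b(z)).
$$

**Proposition 2 (Polynomial approximation).** *Under the conditions of Theorem 1, $|\Theta(P,r)-J^*|\le C\epsilon$ for every probability law $\bar\nu$.*

## 4 Inference for the Optimal Value

### 4.1 Surrogate Model and Unbiased Estimator

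Sample averages estimate $\bar\mu(x)P(\cdot\mid x)$ without bias, but $\bar\mu$ is unknown. We therefore use a nearby MDP whose entries are polynomials in such estimable quantities.

Call $u$ an *envelope* if $u(s)\ge\max\{1/S,\bar\mu(s),\bar\nu(s)\}$ for all $s$. Write $U=\sum_su(s)$ and $m(s,a)=\bar\mu(s,a)/u(s)\in[0,1]$. For an integer $d\ge2$, define a polynomial $\psi$ of degree $d-1$ by
$$
1-\psi(\sin^2v)=\Big(\frac{\sin dv}{d\sin v}\Big)^2.
$$
Then $\psi(0)=0$ and $0\le1-\psi(m)\le\min\{1,1/(d^2m)\}$ on $[0,1]$. With $\psi_x=\psi(m(x))$, the surrogate MDP is
$$
r^\psi(x)=\psi_xr(x),\qquad P^\psi(\cdot\mid x)=\psi_xP(\cdot\mid x)+(1-\psi_x)\bar\nu.
$$
Its rows are mixtures of rows of $P$, so it satisfies Assumption 1 with the same $\tau$.

Consider the following functions and operators on $\mathcal S$, which we call *symbols*:
$$
\mathsf r_a(s)=m(s,a)r(s,a),\qquad \mathsf K_af(s)=m(s,a)Pf(s,a),\qquad \mathsf Nf(s)=\sum_{s'}\bar\nu(s')f(s').
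$$
An *expression* is formed from $\mathbf 1$ and the $\mathsf r_a$ by taking pointwise products and applying $\mathsf K_a$ or $\mathsf N$. Its *size* is the number of symbol occurrences.

**Proposition 3 (Expansion).** *Let $k=Dhd+1$. Then $\Theta(P^\psi,r^\psi)=\sum_Fc_FF$, where each $F$ is an expression of size at most $k$ with outermost symbol $\mathsf N$. The coefficients do not depend on the MDP, and $\sum_F|c_F|\le C^k$.*

To estimate this sum, first replace each observed reward by a Bernoulli variable with that mean. Form $k$ disjoint groups of $\lfloor N/k\rfloor$ trajectories, with $n_1$ transitions in each. A group with transitions $(X_i,R_i,s_i')$ gives the unbiased estimates
$$
\hat{\mathsf r}_a(s)=\frac{\sum_{i:X_i=(s,a)}R_i}{n_1u(s)},\qquad
\hat{\mathsf K}_af(s)=\frac{\sum_{i:X_i=(s,a)}f(s_i')}{n_1u(s)},\qquad
\hat{\mathsf N}f=\frac1{n_1}\sum_if(s_i').
$$
Obtain $\hat F$ by replacing the $j$th symbol of $F$ with its estimate from group $j$, and set $\hat J=\sum_Fc_F\hat F$. The groups are independent, so $\mathbb E\hat J=\Theta(P^\psi,r^\psi)$.

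### 4.2 Theoretical Results on Inference

**Proposition 4 (Fluctuation).** *Suppose Assumption 1 holds, $u$ is an envelope, $S\ge S_0$ and $k\le\min\{N,\log S\}$. With probability at least $1-\alpha/2$,*
$$
|\hat J-\mathbb E\hat J|\le\frac{\Lambda^k}{\sqrt{\min\{n,S\}}},\qquad \Lambda=\{\tau U(2+S/n)\log S\}^C.
$$

**Theorem 5 (Confidence intervals).** *Let $N\ge\log S$ and let $H\ge1$ be arbitrary.*

*(i) If $\tau\ge\tau_0$, then $\mathfrak R_{\rm val}\le CL^{-(2-\eta)\theta}$.*

*(ii) If $n\ge S/\sqrt{\log S}$, there is an interval of half-length $C(\log S)^{-c/\tau}$ that covers $J^*$ with probability at least $1-\alpha$ under Assumptions 1 and 2 alone.*

The model class grows with $\tau$. For $\tau<\tau_0$, part (i) therefore applies with $\tau_0$ in place of $\tau$.

## 5 Lower Bounds and the Separation Threshold

With $n=o(S)$, policy learning fails even when $\tau=1$.

**Proposition 6.** $\mathfrak R_{\rm pol}\ge1-1/A-n/S-S^{-1/2}$.

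In the example proving this, $J^*=1$ and the behavior policy earns $1/A$. The interval of Theorem 5 can certify this gap when no learner can close a constant fraction of it.

**Theorem 7 (Lower bounds).** *Let $\tau\ge\tau_0$ and $S\ge S_0$, with $N$ and $H$ arbitrary.*

*(i) If $n\le S/\log S$, then $\mathfrak R_{\rm val}\ge cL^{-(2+\eta)\theta}$.*

*(ii) For every $n$,*
$$
\mathfrak R_{\rm val}\ge c(\log S)^{-C/\tau}\min\Big\{1,\sqrt{S\tau\tau_S/n}\Big\}.
$$

The comparison with policy learning needs an upper bound that has no factor $\log S$ when $\tau\ll\log S$.

**Theorem 8 (Plug-in learning).** *For each $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon,A,\kappa,\alpha$, such that $\tau\le S$ and $n\ge C_\epsilon S\tau\tau_S$ imply $\max\{\mathfrak R_{\rm val},\mathfrak R_{\rm pol}\}\le\epsilon$.*

**Theorem 9 (Threshold and sharp exponent).** *Let $S\to\infty$, with $1\le\tau\le S$, $N\ge\log S$ and $H\ge1$ depending on $S$.*

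*(i) If $\tau=o(\log\log S)$ and $Se^{-\sqrt{\log S}}\le n=o(S)$, then*
$$
\mathfrak R_{\rm val}\to0,\qquad \liminf\mathfrak R_{\rm pol}\ge1-1/A.
$$

*(ii) If $\log\log S=O(\tau)$, then $\mathfrak R_{\rm val}\to0$ if and only if $n/(S\tau\tau_S)\to\infty$. In that case $\mathfrak R_{\rm pol}\to0$ as well.*

*(iii) If $n\le S/\log S$, $\tau\to\infty$ and $\tau=o(\log L)$, then*
$$
\mathfrak R_{\rm val}=L^{-(2+o(1))/(\tau\log A)}.
$$

*In particular, sample sizes with $\mathfrak R_{\rm val}\to0$ and $\liminf\mathfrak R_{\rm pol}>0$ exist if and only if $\tau=o(\log\log S)$.*

*Proof.* In (i), $L\ge c\sqrt{\log S}$, so Theorem 5(i) and Proposition 6 apply. In (ii), $(\log S)^{-C/\tau}$ is bounded below, so Theorems 7(ii) and 8 apply. Part (iii) follows from Theorems 5(i) and 7(i), since $\eta$ is arbitrary and $\theta\log L\to\infty$. Finally, if $\tau\ne o(\log\log S)$, then (ii) applies along a subsequence. ∎

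## 6 Discussion

The separation proposed by Lu et al. (2026) exists, but it ends at a doubly logarithmic horizon. In $h$ steps an agent can search $A^h$ outcomes, at a cost of about $e^{-h/\tau}$ in value. Detecting whether any of those outcomes is good takes polynomial degree about $A^{h/2}$, while the data support degree about $L$. Theorem 1 shows that stochastic transitions and near ties add nothing to this obstruction at leading exponential order.

Some questions remain. The exponent is sharp as $\tau\to\infty$, and we do not determine it for each fixed $\tau$. For $S/\log S<n\le S$, our exponents agree only up to a constant factor. The intervals use known values of $\tau$ and $\kappa$, and their constants are too large for practical use.

---

# Supplementary Material

## A Proofs for Section 2

**Lemma A.1.** *Suppose Assumption 1 holds.*

*(a) For every initial law and stationary $\pi$, $|\mathbb E^\pi r(X_t)-J^\pi|\le\gamma^t$. The optimal $h$-step total reward $V_h$ satisfies $\|V_h-hJ^*\|_\infty\le\tau$.*

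*(b) Under Assumption 2, if the law of $X_0$ is at most $M\bar\mu$, then under any policy the law of $X_t$ is at most $M\kappa^t\bar\mu$.*

*Proof.* Assumption 1 gives $\operatorname{sp}(Pf)\le\gamma\operatorname{sp}(f)$, which proves the first claim. The Bellman operator is thus a contraction in span, and some $V^*$ satisfies $J^*+V^*=\max_a(r+PV^*)$. Since $\operatorname{sp}(V^*)\le1+\gamma\operatorname{sp}(V^*)$, we have $\operatorname{sp}(V^*)\le\tau$. Apply the operator $h$ times to $V^*-\max V^*\le0\le V^*-\min V^*$ to finish (a).

For (b), if the law of $X_t$ is at most $M\bar\mu$, then the law of $s_{t+1}$ is at most $M\bar\nu$. Now use $\bar\nu(s)\le\kappa\bar\mu(s,a)$. ∎

**Lemma A.2 (Visit counts).** *Let $Z_1,\dots,Z_T$ be a finite Markov chain whose kernels $P_t$ have Dobrushin coefficient at most $\gamma$. Let $Y$ count its visits to a given point, and let $y=\mathbb EY$. For $x>0$,*
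$$
\mathbb P\{Y\ge2x(y+\tau)\}\le2e^{-x},\qquad \mathbb P(Y\le y/4)\le2e^{-y/(4\tau)}.
$$

*Proof.* Let $f$ be the indicator of the point, and define $g_{T+1}=0$ and $g_t=f+P_tg_{t+1}$. Then $\operatorname{sp}(g_t)\le\tau$ and $\mathbb Eg_t(Z_t)\le y$, so $g_t\le y+\tau$. Successive conditioning gives
$$
\mathbb EY^p\le p!\sum_{t_1\le\dots\le t_p}\mathbb E\prod_jf(Z_{t_j})\le p!(y+\tau)^p.
$$
Hence $\mathbb Ee^{Y/(2y+2\tau)}\le2$, which proves the first bound.

For the second, set $c_t=\min g_t-\min g_{t+1}\ge0$ and $\phi_t=1-(g_t-\min g_t)/(2\tau)\in[1/2,1]$. Then
$$
P_t\phi_{t+1}=\phi_t+\frac{f-c_t}{2\tau}\le\phi_t\exp\Big(\frac f\tau-\frac{c_t}{2\tau}\Big).
$$
Iterating gives $\mathbb Ee^{-Y/\tau}\le e^{-\min g_1/(2\tau)}\le e^{1/2-y/(2\tau)}$. Markov's inequality completes the proof. ∎

Lemma A.2 applies to the states, or the pairs, of concatenated independent trajectories. At a boundary between trajectories, the kernel has coefficient zero.

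## B Proofs for Section 3

### B.1 One step of the recursion

For real $\varphi$, define the real-linear map $Y(w)=\operatorname{Im}w-\varphi\operatorname{Re}w$. It measures the phase of $e^w$ relative to a logarithmic spiral.

**Lemma B.1.** *Let $\zeta\in(0,1/4]$ and $\delta=|\varphi|\log A\le\zeta/4$. Let $y_-$ and $y_+$ be the minimum and maximum of $Y(w_1),\dots,Y(w_A)$, and suppose $y_+-y_-\le(1-\zeta)\pi$. Then $\sum_ae^{w_a}$ has a logarithm $\mathcal L$ that is continuous in $(w,\varphi)$ on this set and is real when $w$ is real and $\varphi=0$. Moreover, $|\operatorname{Re}\mathcal L-\max_a\operatorname{Re}w_a|\le C$. For $\varphi\ge0$,*
$$
y_--\delta-C\delta^2\le Y(\mathcal L)\le y_++C\delta^2.
$$
*For $\varphi<0$, the bounds are $y_--C\delta^2$ and $y_++\delta+C\delta^2$. Here $C$ depends only on $\zeta$ and $A$.*

*Proof.* Put
$$
x=\log\sum_ae^{\operatorname{Re}w_a},\qquad \ell_a=x-\operatorname{Re}w_a\ge0,\qquad y_a=Y(w_a).
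$$
Let $E$ average over $a$ with probabilities $e^{-\ell_a}$. The entropy bound gives $E\ell\le\log A$. The event $\ell>\log A+t$ has probability at most $e^{-t}$, so $E\ell^2\le(\log A+\sqrt2)^2\le16\log^2A$. We have
$$
\sum_ae^{w_a}=e^{(1+i\varphi)x}\,\Sigma,\qquad \Sigma=Ee^{i(y-\varphi\ell)}.
$$
Let $\Sigma_0=Ee^{iy}$ and $\bar y=(y_-+y_+)/2$. Then $|\Sigma-\Sigma_0|\le\delta$, and
$$
\operatorname{Re}(e^{-i\bar y}\Sigma)\ge\sin(\pi\zeta/2)-\delta\ge\zeta/2.
$$
Thus $\Sigma=\varrho e^{i\omega}$ with $\zeta/2\le\varrho\le1$ and $|\omega-\bar y|<\pi/2$. Set $\mathcal L=(1+i\varphi)x+\log\varrho+i\omega$. This logarithm has the stated continuity and real part, and
$$
Y(\mathcal L)=\omega+\varphi\log(1/\varrho).
$$
By conjugation, it remains to treat $\varphi\ge0$. For $v\in[0,(1-\zeta)\pi]$ we have $\sin v\ge\zeta(1-\cos v)$. Hence, for both $v=y-y_-$ and $v=y_+-y$,
$$
E\sin v\ge\zeta(1-|\Sigma_0|).\tag{3}
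$$

*Lower bound.* Take $v=y-y_-$. By (3) and $\zeta\ge\delta$,
$$
\varrho\sin(\omega-y_-)=E\sin(v-\varphi\ell)\ge\delta(1-|\Sigma_0|)-\delta\ge-\delta\varrho-\delta^2.
$$
Since $\omega-y_->-\pi/2$, it follows that $Y(\mathcal L)\ge\omega\ge y_--\delta-C\delta^2$.

*Upper bound.* Take $v=y_+-y$. For $t\ge0$,
$$
\sin(v+t)\ge\sin v+t\cos v-t^2/2\ge\tfrac12\sin v-t^2/\zeta.
$$
The second inequality is immediate if $\cos v\ge0$. Otherwise $\sin v\ge2\zeta$, and it follows from $t\le\zeta+t^2/(4\zeta)$. Put $t=\varphi\ell$, and use (3) and $\varphi\le2\delta\le\zeta/2$ to get
$$
\varrho\sin(y_+-\omega)\ge\varphi(1-|\Sigma_0|)-16\delta^2/\zeta\ge\varphi(1-\varrho)-C\delta^2.
$$
So $z=y_+-\omega>-\pi/2$ satisfies $\sin z\ge\varphi\log(1/\varrho)-C\delta^2$. If $z\ge0$, then $z\ge\sin z$. If $z<0$, then $z\ge2\sin z\ge\sin z-C\delta^2$. In both cases $Y(\mathcal L)\le y_++C\delta^2$. ∎

### B.2 Proof of Theorem 1

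Take $\zeta=\eta/4$. For $\beta\in\Omega$, let $\varphi=\operatorname{Im}\beta/(\operatorname{Re}\beta+\beta_0)$ and $\delta=|\varphi|\log A$. Then $Y(\beta)=\varphi\beta_0$, so $|Y(\beta)|=\zeta\delta$. For large $\tau_0$ we have $\delta\le(1-3\zeta)\pi/\tau\le\zeta/4$ and
$$
(1+\zeta)\delta+2C\delta^2\le(1-\zeta)\pi/\tau,\tag{4}
$$
where $C$ is the constant of Lemma B.1.

We show by induction that $W_t$ is holomorphic on $\Omega$ and that $\operatorname{sp}(Y(W_t))\le(1-\zeta)\pi$. Both hold for $t=0$. Since $Y$ is real-linear,
$$
Y(\beta r+PW_t)=Y(\beta)\,r+P\,Y(W_t).
$$
The span of this function over all pairs is at most $\zeta\delta+\gamma(1-\zeta)\pi\le(1-\zeta)\pi$. Lemma B.1 therefore gives a continuous logarithm of the holomorphic sum in (1). This logarithm is holomorphic and agrees with the real one on the real axis. The same lemma and (4) give
$$
\operatorname{sp}(Y(W_{t+1}))\le\gamma(1-\zeta)\pi+(1+\zeta)\delta+2C\delta^2\le(1-\zeta)\pi.
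$$
This closes the induction. Each step increases $\|\operatorname{Re}W_t\|_\infty$ by at most $|\beta|+C$ and $\|Y(W_t)\|_\infty$ by at most $C$. The growth bound follows. ∎

### B.3 Proof of Proposition 2

For $\beta>0$, induction gives $V_h-h(\log A)/\beta\le W_h/\beta\le V_h$. Lemma A.1(a) then gives $|G(z_*)-J^*|\le2\epsilon$.

We may assume $q\le1$. By Theorem 1, $G$ is holomorphic on the unit disc and $|G(z)|\le C/(1-|z|)$. Cauchy's estimate at radius $j/(j+1)$ bounds its $j$th coefficient by $C(j+1)$. Since $z_*\le1-1/\Xi$ and $\Xi\ge1/\epsilon$, the truncation error is at most
$$
C\sum_{j>D}(j+1)z_*^j\le\frac{Cz_*^{D/2}}{(1-\sqrt{z_*})^2}\le C\Xi^{-2}\le C\epsilon.\qquad∎
$$

## C Proofs for Section 4

### C.1 Proof of Proposition 3

Expand (1) for the surrogate MDP in powers of $\beta$, using the series of $\log\{1+A^{-1}\sum_a(e^{w_a}-1)\}$. The coefficient of $\beta^j$ in $W_h$ is a combination of terms with $j$ occurrences of $r^\psi$. Each occurrence of $P^\psi$ acts on at least one reward, and each reward lies beneath at most $h-1$ of them. A term therefore has at most $jh$ occurrences in all.

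The sum of the absolute coefficients of these terms is at most the coefficient of $\beta^j$ in the scalar series $\bar W_h$ defined by
$$
\bar W_0=0,\qquad \bar W_{t+1}=-\log(2-e^{\beta+\bar W_t}).
$$
Since $-\log(2-e^x)\le2x$ on $[0,1/4]$, we have $\bar W_h(2^{-h-2})\le1$. The sum is thus at most $8^{jh}$. By Cauchy's estimate at radius $1/2$, substituting $\beta=b(z)$ and truncating at degree $D$ costs a further factor $C^D$. Only $j\le D$ contributes.

Finally, with $m_a=\mathsf K_a\mathbf 1$ and the polynomial $\tilde\psi(m)=\psi(m)/m$, substitute
$$
r^\psi(\cdot,a)=\tilde\psi(m_a)\,\mathsf r_a,\qquad P^\psi f(\cdot,a)=\tilde\psi(m_a)\,\mathsf K_af+\{1-\psi(m_a)\}\,\mathsf Nf.
$$
We have $1-\psi(m)=\{1-T_d(1-2m)\}/(2d^2m)$, where $T_d$ is the Chebyshev polynomial. Its recurrence shows that the absolute coefficients of $\psi$ sum to at most $C^d$. Each of the at most $Dh$ substitutions introduces at most $d$ symbols and a factor $C^d$. The outer average contributes one $\mathsf N$. ∎

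### C.2 Proof of Proposition 4

We have $n_1\ge n/(2k)$. Set $B=2(k+4)(2+\tau S/n_1)\log S$. Let $\mathcal G$ be the set of data sets in which each group visits each state $s$ at most $Bn_1u(s)$ times. The mean count is at most $2n_1u(s)$, so Lemma A.2 gives
$$
\mathbb P(\mathcal G^c)\le2kS\cdot S^{-k-4}\le S^{-k-1}.
$$

Write $\|f\|_u=\sum_su(s)|f(s)|$. On $\mathcal G$, the bound on departures from a state gives $\|\hat F\|_\infty\le B^j$ for every expression of size $j$. The bound on arrivals gives
$$
\|\hat{\mathsf K}_af\|_u\le B\|f\|_u,\qquad \|\hat{\mathsf N}f\|_u\le UB\|f\|_u.
$$
Suppose two data sets in $\mathcal G$ differ in $p$ transitions. Then
$$
\|\hat{\mathsf r}_a-\hat{\mathsf r}_a'\|_u\le\frac{2p}{n_1},\qquad
\|(\hat{\mathsf K}_a-\hat{\mathsf K}_a')f\|_u\le\frac{2p\|f\|_\infty}{n_1},\qquad
\|(\hat{\mathsf N}-\hat{\mathsf N}')f\|_u\le\frac{2pU\|f\|_\infty}{n_1}.
$$
Induction on the expression, using $\|fg\|_u\le\|f\|_u\|g\|_\infty$, gives $\|\hat F-\hat F'\|_u\le2pj(UB)^j/n_1$. The expressions in $\hat J$ are constant functions, and $U\ge1$. Hence $\hat J$ is Lipschitz on $\mathcal G$ for the Hamming distance, with constant $\Gamma=2k(CUB)^k/n_1$.

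On every data set, $u\ge1/S$ gives $|\hat J|\le(CS)^k$. Extend $\hat J|_{\mathcal G}$ to a $\Gamma$-Lipschitz function $\tilde J$ on the finite space of all transition sequences, and truncate it at $\pm(CS)^k$. Then $|\mathbb E\tilde J-\mathbb E\hat J|\le2C^k/S$.

We bound the variance by a coupling of the type used by Marton (1996). Reveal the transitions in order. Given two values of the current transition, couple the continuations so that the states differ $j$ steps later with probability at most $\gamma^j$. The expected number of differing transitions is at most $1+\tau$. Each increment of the Doob martingale of $\tilde J$ is therefore at most $(1+\tau)\Gamma$ in absolute value, and
$$
\operatorname{Var}\tilde J\le n(1+\tau)^2\Gamma^2.
$$
Chebyshev's inequality and $\tilde J=\hat J$ on $\mathcal G$ finish the proof. ∎

### C.3 Proof of Theorem 5

Let $J_\psi^*$ be the optimal value of the surrogate. Run a stationary policy from $\bar\nu$ in both models. At a pair $x$, the transitions can be coupled except with probability $1-\psi_x$, and the mean rewards differ by at most $1-\psi_x$. By Lemma A.1(a), for every $h_0$,
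$$
|J_\psi^*-J^*|\le2\gamma^{h_0}+\max_\pi\sum_{t=0}^{h_0}\mathbb E^\pi_{\bar\nu}(1-\psi_{X_t}).\tag{5}
$$

*Part (i).* The constant $u=\kappa^2/S$ is an envelope, and $m\ge\kappa^{-4}$. Take $d=h_0=h$. By (5) and Proposition 2, $|\mathbb E\hat J-J^*|\le C\epsilon$. By (2), for $\tau\ge\tau_0$,
$$
k\le C\tau^2\epsilon^{-2}\,\Xi\log\Xi\le(C_1/\epsilon)^{(1+\eta)/q}.
$$
Choose $\epsilon=C_1L^{-q(1-\eta)/(1+\eta)}$. The claim is trivial if $\epsilon>1$ or $L$ is bounded. Otherwise, $\tau\le k\le L^{1-\eta}\le\log S$ and $n\ge\sqrt S$.

Since $\log S=L\log(2+S/n)$, we have $\log\Lambda\le C\log L\cdot\log(2+S/n)$. Therefore, for large $L$,
$$
k\log\Lambda\le CL^{-\eta}\log L\cdot\log S\le\tfrac18\log S.
$$
Proposition 4 bounds the fluctuation by $S^{-1/8}\le C/L\le C\epsilon$. The resulting exponent is $2\theta(1-\eta)^2/(1+\eta)$. Rescaling $\eta$ proves (i).

*Part (ii).* We may assume $\tau\ge\tau_0$ and $S\ge S_0$. Use $\lfloor N/2\rfloor$ trajectories as a pilot sample, with $n_0$ transitions and visit counts $Y(s)$. By Lemma A.2,
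$$
u(s)=1/S+\{4Y(s)+8\tau\log S\}/n_0
$$
is an envelope with probability at least $1-2/S$. Also $U\le C\tau(\log S)^{3/2}$.

Condition on the pilot and apply the estimator to the other trajectories. Lemma A.1(b) gives
$$
\mathbb E^\pi_{\bar\nu}(1-\psi_{X_t})\le\kappa^{t+1}\sum_{x:\bar\mu(x)>0}\frac{\bar\mu(x)}{d^2m(x)}\le\frac{\kappa^{t+1}AU}{d^2}.
$$
Take $h_0=\lceil\tau\log(1/\epsilon)\rceil$ and $d=\lceil\{U(h_0+1)\kappa^{h_0+1}/\epsilon\}^{1/2}\rceil$. The bias is again at most $C\epsilon$, and $k\le(\log S)^{3/4}(C/\epsilon)^{C\tau}$.

A choice $\epsilon=C(\log S)^{-c/\tau}$ gives $k\le(\log S)^{7/8}$, and the claim is trivial if this $\epsilon$ exceeds one. Otherwise $\tau\le k$, so $\log\Lambda\le C\log\log S$. The fluctuation is then at most $S^{-1/4}\le C\epsilon$. ∎

## D Proofs for Section 5

### D.1 Proof of Proposition 6

Let the initial law, the transitions and the behavior policy be uniform. Give reward one to a single action $a^*(s)$, drawn uniformly and independently for each state, and zero to the others. Then $J^*=1$.

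Actions are observed in at most $n$ states. Given the data, the other states contribute to $J^{\hat\pi}$ a sum with mean at most $1/A$ and variance at most $1/(4S)$. Thus $J^{\hat\pi}\le1/A+n/S+S^{-1/2}$ with probability at least $3/4$ under the prior, and hence for some fixed $a^*$. ∎

### D.2 A family of hard models

Let $0<\delta\le\eta\le1/10$, and set
$$
T=\lceil1/\eta\rceil+1,\qquad g=\frac1{(1-\delta)\tau},\qquad \vartheta=\frac{-\log(1-g)}{\log A}.
$$
For $\tau\ge\tau_0$, we have $\vartheta\le(1+2\eta)\theta\le1/4$ and $(1-g)^{2T}\ge4/5$. In Sections D.2 and D.3, the integers $h$ and $D$ are unrelated to (2).

**Lemma D.1.** *There are constants $C_2,K_0$ with the following property. Let $S\ge S_0$ and $K=A^h\in[K_0,S^{1/4}]$, and let $D\ge1$ satisfy $D^2\le K^{1-\eta}$. Put*
$$
\chi=\exp\{C_2\delta^2(n/\tau+1)/S\}-1,\qquad \rho=e\chi D^3K^{2\eta-1}.
$$
*If $\rho\le1/2$ and $\rho^D\le S^{-4}$, then $\mathfrak R_{\rm val}\ge c\,\delta K^{-(1+\eta)\vartheta}$.*

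*Proof.* **Construction.** Let $M=\lfloor S/(2ATK)\rfloor$. A state consists of a block $i\in\{1,\dots,M\}$, a word $w\in\mathcal A^h$, a clock $l\in\mathbb Z/T\mathbb Z$, a mode $o\in\mathcal A$ and a flag $f\in\{0,1\}$. The reward is $f$. The unknown parameters are marks $x_{i,w}\in\{0,1\}$. Fix an action $a^\circ$. Under action $a$, the state moves as follows.

- With probability $g$, a *test* occurs. The new flag is Bernoulli with mean $1/2+\delta x_{i,w}$, and then $(i,w,l,o)$ is redrawn uniformly.
- Otherwise, if $l=0$, the mode becomes $a$. If $l\ne0$ and $o\ne a^\circ$, the first letter of $w$ is deleted and $a$ is appended. The clock then advances by one, and nothing else changes.

Any two rows share mass $g(1-\delta)=1/\tau$, so Assumption 1 holds. Take the initial law and behavior policy to be uniform. Then $(i,w,l,o)$ is uniform at all times, and each flag value has conditional probability in $[1/4,3/4]$.

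To obtain exactly $S$ states, split some states into two identical copies, entered with equal probability. All state probabilities then lie in $[1/(4S),3/S]$, so Assumptions 2 and 3 hold.

**Optimal value.** The number $Z$ of controlled steps before a test satisfies $\mathbb P(Z\ge j)=A^{-\vartheta j}$. Let $\operatorname{val}(x_i)$ be the largest probability that the tested word is marked, starting uniformly in block $i$. This is a discounted control problem, so a stationary policy attains it. The lifetime of a flag is independent of its value, and hence
$$
J^*=\frac12+\frac\delta M\sum_i\operatorname{val}(x_i).\tag{6}
$$
Let $v(p)=\mathbb E\operatorname{val}(x_i)$ when the marks are independent Bernoulli variables with mean $p$. At most $A^j$ words can be reached in exactly $j$ controlled steps, and $\mathbb P(A^Z>y)\le y^{-\vartheta}$. Therefore
$$
0\le v(p)\le\mathbb E\min\{1,pA^Z\}\le\int_0^1(p/y)^\vartheta dy\le2p^\vartheta.\tag{7}
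$$
Conversely, the agent can write any word within $(1+\eta)h+2T$ steps and then keep it by selecting mode $a^\circ$. When $p=1/K$, a marked word exists with probability at least $1-1/e$. Thus
$$
v(1/K)\ge\tfrac12K^{-(1+\eta)\vartheta}.\tag{8}
$$

**Two priors.** Let $t=K^{-\eta}$, which is small when $K_0$ is large. Take nodes $p_j=j^2/(tK)\le1$ for $0\le j\le D$. The Lagrange weights for evaluation at $1/K$ are
$$
\lambda_j=\prod_{0\le i\le D,\ i\ne j}\frac{t-i^2}{j^2-i^2}.
$$
We have $0<\lambda_0<1$ and, for $j\ge1$,
$$
|\lambda_j|\le\frac{2t}{j^2-t}\cdot\frac{(D!)^2}{(D-j)!\,(D+j)!}\le\frac{4t}{j^2}.
$$
Let $\omega$ be the signed measure with mass one at $1/K$ and mass $-\lambda_j$ at $p_j$. It annihilates polynomials of degree at most $D$, and its absolute masses sum to at most $3$. By (7) and (8),
$$
\int v\,d\omega\ge K^{-\vartheta}\Big(\tfrac12t^\vartheta-8t^{1-\vartheta}\sum_{j\ge1}j^{-3/2}\Big)\ge\tfrac14K^{-(1+\eta)\vartheta}.
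$$
Normalize the positive and negative parts of $\omega$ to laws $\Pi_1$ and $\Pi_0$ on $[0,p_D]$. Their first $D$ moments agree, and their means of $v$ differ by at least $\Delta=K^{-(1+\eta)\vartheta}/6$. Under prior $j$, each block independently draws $p\sim\Pi_j$ and then draws independent marks with mean $p$.

**Indistinguishability.** Given the test times, the paths of $(i,w,l,o)$ and the actions are independent across the segments between tests. The records (tested block, tested word, new flag) are thus independent and identically distributed, with $(i,w)$ uniform. Given these records, the rest of the data has a law that does not involve the marks.

The mean number of tests is at most $2n/\tau$. By the inequalities of Markov and Chebyshev, a Poisson number of records with mean $200(n/\tau+1)$ suffices to simulate the data, except with probability $0.04$.

In the Poisson experiment, the observations for different pairs $(i,w)$ are independent. Let $Q_0$ and $Q_1$ be their laws for an unmarked and a marked word. Then
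$$
\chi^2(Q_1\|Q_0)=\exp\{800\delta^2(n/\tau+1)/(MK)\}-1\le\chi
$$
for suitable $C_2$. Put $Q_p=(1-p)Q_0+pQ_1$. Expanding the likelihood ratio into orthogonal terms under $Q_0^{\otimes K}$ gives
$$
\Big\|\int Q_p^{\otimes K}d(\Pi_1-\Pi_0)\Big\|_1^2
\le\sum_{j>D}\binom Kj\chi^jp_D^{2j}
\le\sum_{j>D}\Big(\frac{eK\chi p_D^2}{D}\Big)^j
=\sum_{j>D}\rho^j\le S^{-4}.
$$
Summing over blocks, the two mixture laws of the original data are within $0.08+1/S$ in total variation.

Since $M\Delta^2\to\infty$, the average in (6) is within $\Delta/4$ of its mean with probability at least $0.95$ under each prior. An estimator with error at most $\delta\Delta/5$ with probability $3/4$ would therefore give a test with total error at most $0.6$. This contradicts the total variation bound. ∎

### D.3 Proof of Theorem 7

*Part (i).* We may assume $\eta\le1/10$. Take $\delta=\eta$, so that $\chi\le Cn/S$. Let $L_1=\max\{L,L_0\}$ for a large constant $L_0$. Set $D=\lceil L_1^{1+\eta}\rceil$, and let $K$ be the least power of $A$ with $K^{1-2\eta}\ge D^3/L_1^{1-\eta}$. Then $D^2\le K^{1-\eta}$ and
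$$
K_0\le K\le CL_1^{(2+4\eta)/(1-2\eta)}\le S^{1/4}.
$$
Since $n\le S/\log S$, we have $nL_1/S\le2$ for large $S$. Hence
$$
\rho\le C(n/S)L_1^{1-\eta}\le\min\{1/e,\,nL_1/S\}.
$$
The definition of $L$ gives $n/S\le3S^{-1/L_1}$, so
$$
\log\frac1\rho\ge\max\Big\{1,\frac{\log S}{L_1}-\log(3L_1)\Big\}\ge\frac{\log S}{2L_1\log(3L_1)}.
$$
Thus $\rho^D\le S^{-4}$ when $L_0$ is large. Lemma D.1 gives $\mathfrak R_{\rm val}\ge cL_1^{-(2+O(\eta))\theta}$. Since $L\ge1/2$, we have $L_1\le2L_0L$. Rescaling $\eta$ proves (i).

*Part (ii).* Take $\eta=1/10$ and $D=\lceil6\log S\rceil$. Let $K$ be the least power of $A$ that is at least $\max\{D^{10},e^{\tau_S/5}\}$. For large $S$, we have $K_0\le K\le S^{1/4}$.

Take $\delta=c\min\{1,\sqrt{S\tau\tau_S/n}\}$, with $c$ small enough that $\chi\le e^{\tau_S/20}\le K^{1/4}$. Then $\rho\le eK^{-1/4}\le1/2$ and $\rho^D\le S^{-4}$. Finally, $\tau_S\le\tau$ gives $K^{-(1+\eta)\vartheta}\ge c(\log S)^{-C/\tau}$. Apply Lemma D.1. ∎

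### D.4 Proof of Theorem 8

It suffices to obtain error $36\epsilon$ for $\epsilon\in(0,1/2)$. In this proof, set
$$
\iota=\frac\epsilon\tau,\quad \gamma_1=1-\iota,\quad h_1=\Big\lceil\frac{\log(1/\epsilon)}\iota\Big\rceil,\quad m=\Big\lfloor\frac n{4\kappa^2S}\Big\rfloor,\quad k=\Big\lceil\frac{\epsilon S}{h_1\kappa^{h_1+2}}\Big\rceil.
$$
Both $\log(eSA/k)$ and $\log(1+\tau/\epsilon^2)$ are $O_\epsilon(\tau_S)$, because $\tau\le S$. By increasing $C_\epsilon$, we can make $m/\tau$ any required multiple of $\tau_S$.

Generate the data by giving each pair an independent infinite list of independent draws of (reward, next state). Each visit uses the next entry. Let $\mathcal B_0$ be the set of pairs visited fewer than $m$ times. Solve the contractive system
$$
\hat V(s)=\max_a\hat Q(s,a),\qquad
\hat Q(x)=\mathbf 1\{x\notin\mathcal B_0\}\,\frac1m\sum_{j\le m}\{R_{x,j}+\gamma_1\hat V(s'_{x,j})\}.
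$$
Then $0\le\hat V\le1/\iota$. Let $\hat\pi$ be greedy for $\hat Q$, and let $\hat J=\iota S^{-1}\sum_s\hat V(s)$. Write $\xi=\hat Q-r-\gamma_1P\hat V$. Let $\mathcal B_1$ be the set of $x\notin\mathcal B_0$ with
$$
|\xi(x)|>\epsilon\{\iota\operatorname{Var}_x\hat V(s')\}^{1/2}+5\epsilon.\tag{9}
$$

**The exceptional sets are small.** Each pair has mean count at least $4m$. By Lemma A.2 and Markov's inequality,
$$
\mathbb P(|\mathcal B_0|\ge k)\le2SAe^{-m/\tau}/k\le\alpha/2.
$$
For a set $\mathcal X$ of pairs and $y\in[0,1/\iota]^{\mathcal X}$, let $V_{\mathcal X,y}$ solve the system with action values fixed at $y$ on $\mathcal X$ and computed from the first $m$ list entries elsewhere. It is independent of the lists in $\mathcal X$, and it is $1$-Lipschitz in $y$ for the supremum norm.

For $x\in\mathcal X$, Bernstein's inequality shows that the list average of $R+\gamma_1V_{\mathcal X,y}(s')$ is within
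$$
\epsilon\{\iota\operatorname{Var}_xV_{\mathcal X,y}(s')\}^{1/2}+2\epsilon\tag{10}
$$
of its mean, except with probability $2e^{-m\epsilon^3/(2\tau)}$. These events are independent across $x\in\mathcal X$, given the other lists.

Suppose $|\mathcal B_0|<k\le|\mathcal B_1|$. Let $\mathcal X$ consist of $\mathcal B_0$ and $k$ elements of $\mathcal B_1$. Then $\hat V=V_{\mathcal X,y}$ for $y=\hat Q|_{\mathcal X}$. Round $y$ to a grid of mesh $\epsilon$. By (9), the bound (10) fails at all $k$ selected pairs for the rounded $y$. A union bound over the two sets and the grid shows that this has probability at most
$$
(eSA/k)^{2k}(1+\tau/\epsilon^2)^{2k}\{2e^{-m\epsilon^3/(2\tau)}\}^k\le\alpha/2.
$$

**Error bound.** Fix data with $|\mathcal B_0|,|\mathcal B_1|<k$. Run any stationary policy $\pi$ in the true MDP from a uniform state, and let $\sigma$ be the first time that $X_t\in\mathcal B_0\cup\mathcal B_1$. The law of $X_0$ is at most $\kappa^2\bar\mu$, so Lemma A.1(b) gives
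$$
\mathbb P(\sigma<h_1)\le2(k-1)h_1\kappa^{h_1+2}/S\le2\epsilon.
$$
Hence $\mathbb E\gamma_1^\sigma\le3\epsilon$. Define
$$
\mu_\pi(x)=\iota\,\mathbb E\sum_{t<\sigma}\gamma_1^t\mathbf 1\{X_t=x\},\qquad \mathcal E=\sum_x\mu_\pi(x)|\xi(x)|.
$$
Let $F=1/\iota-\hat V$. For $x=(s,a)$, the inequality $\hat Q(x)\le\hat V(s)$ gives $PF(x)\ge F(s)-1-|\xi(x)|$. Since $0\le F\le1/\iota$,
$$
\operatorname{Var}_x\hat V(s')=P(F^2)(x)-\{PF(x)\}^2\le\gamma_1P(F^2)(x)-F(s)^2+\frac{3+2|\xi(x)|}\iota.
$$
When summed against $\mu_\pi$, the first two terms telescope to at most $1/\iota$. The measure $\mu_\pi$ has mass at most one and vanishes on $\mathcal B_0\cup\mathcal B_1$. The definition of $\mathcal B_1$ and the Cauchy–Schwarz inequality therefore give $\mathcal E\le\epsilon\sqrt{4+2\mathcal E}+5\epsilon$, so $\mathcal E\le14\epsilon$.

Telescoping $\hat V$ up to time $\sigma$ gives
$$
\Big|\iota\,\mathbb E\sum_{t\ge0}\gamma_1^tr(X_t)-\hat J-\sum_{x=(s,a)}\mu_\pi(x)\{\hat Q(x)-\hat V(s)-\xi(x)\}\Big|\le3\epsilon.
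$$
By Lemma A.1(a), the first term is within $\iota\tau=\epsilon$ of $J^\pi$. Also $\hat Q(x)\le\hat V(s)$, with equality under $\hat\pi$. Therefore $J^\pi\le\hat J+18\epsilon$ for every $\pi$, and $J^{\hat\pi}\ge\hat J-18\epsilon$. It follows that $|\hat J-J^*|\le18\epsilon$ and $J^*-J^{\hat\pi}\le36\epsilon$. ∎
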